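\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\def\cN{{\mathcal N}}
\def\cF{{\mathcal F}}

\begin{document}
\title{On the High-SNR Rate Achievable for Gaussian Relay Channels Using
Gaussian Superposition Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Superposition forwarding on the three-node Gaussian relay channel is usually
evaluated with Gaussian distributions at both the source and the relay. We ask
what can be achieved if the restriction is kept only at the source. The source
superimposes two layers. The first is an arbitrary code that the relay decodes.
The second is a random Gaussian code of arbitrary covariance whose codebook the
relay does not know. The relay may apply any strictly causal function. For all
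nonzero channel gains, we determine the best rate of such codes up to a term
that vanishes at high SNR. This rate is approached by decode-and-forward
superimposed on a linear relay filter, with no compression. We also find
exactly the gains for which it reduces to decode-and-forward, or to a
compress-and-forward formula with correlated inputs. For all other gains, the
new scheme is strictly better at high SNR than superposition forwarding with
jointly Gaussian variables, even with time sharing and power control. The
converse holds for the stated class of codes and does not determine the
capacity.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the relay channel of van der Meulen \cite{vand71}, a third
terminal helps a source communicate with a destination. Cover and El Gamal
\cite{coga79} gave the two basic strategies, Decode and Forward (DF) and
Compress and Forward (CF). Their Theorem~7 combines them: the relay decodes one
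layer of the source signal and compresses what remains. We call this
superposition forwarding (SF).

Ramalingam and Wang \cite{rawa10} evaluated SF on the Gaussian relay channel
with jointly Gaussian variables and concluded that it reduces to DF or CF. The
CF term in their theorem, however, is maximized over a class in which the
source and relay inputs may be correlated, whereas the CF scheme needs
independent inputs. We call this larger expression the \emph{correlated CF}
(CC) formula. Their argument bounds Gaussian SF by the larger of DF and CC.
Luo, Gohary and Yanikomeroglu \cite{lgy13} later showed that Gaussian SF can
strictly exceed both DF and ordinary CF, by at most half a bit. Chong, Motani
and Garg \cite{cmg07} improved the decoding rule of SF. Linear relaying, a
different strategy, is studied in \cite{elmz06,suki11,kel24}. El Gamal, Gohari
and Nair \cite{egn22} proved an upper bound on capacity strictly below the
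cut-set bound, and they also survey these lower bounds.

The evaluation in \cite{rawa10} restricts two things at once. The source layers
are Gaussian, and the relay treats the undecoded layer with a memoryless
Gaussian quantizer. In this paper we ask which restriction causes the
``decode or compress'' behavior, and whether the CC formula has an operational
meaning. We keep a random Gaussian undecoded layer, of any covariance, whose
codebook the relay does not use. We allow any decoded layer and any strictly
causal relay. Relays that do not know a codebook were studied in
\cite{sssk08,ses11}, with out-of-band links to the destination. Here the relay
signal adds to the source signal, and this changes the answer.

\hyphenation{super-imposes}
Section~\ref{sec.scheme} presents a scheme that superimposes DF on linear
relaying. Section~\ref{sec.main} shows that it is optimal in our class at high
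SNR and gives the rate as an optimization over four real parameters. It then
determines when DF or the CC formula gives this rate. For example, the CC
formula does so whenever the source--relay SNR is at most $0.56$ times the
source--destination SNR. When neither does, the scheme is strictly better at
high SNR than time-shared Gaussian SF. Section~\ref{sec.num} gives examples,
and Section~\ref{sec.conc} concludes.

The converse uses Efroimovich's bound on mutual information in terms of Fisher
information \cite{efro79,alpc19}, together with two determinant inequalities
that follow from the causality of the relay. The filter is built from the
geometric mean decomposition \cite{jhl05}; related triangularizations were
applied to DF in \cite{kkew16}. Predicting the noise across interleaved
codewords is an idea of Guess and Varanasi \cite{guva05}.

Notation: Logarithms are natural, $C(x)=\frac12\log(1+x)$, and
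$\log^+x=\max(\log x,0)$. We write $Y^i=(Y_1,\dots,Y_i)$ and omit the
superscript for a whole block. The order $\preceq$ is the positive
semidefinite order.

\section{Preliminaries}
This section fixes the channel and the class of codes, and recalls the rates
used for comparison.

\subsection{Gaussian relay channel}
After scaling, the relay and the destination receive
\begin{equation}\label{eq.ch}
Y_2=aX_1+Z_1,\qquad Y_3=X_1+X_2+Z_2,
\end{equation}
where $a>0$ and $Z_1,Z_2$ are independent white Gaussian noises of unit
variance. The relay input $X_{2i}$ depends only on $Y_2^{i-1}$. The source has
power $P$ and the relay has power $tP$, with $t>0$. Put
\[
s=a^2,\qquad M(\rho)=1+t+2\rho\sqrt t .
\]
The source--destination, source--relay and relay--destination SNRs are $P$,
$sP$ and $tP$. High SNR means $P\to\infty$ with $s$ and $t$ fixed. A rate
$\frac12\log(\Gamma P)+o(1)$ is said to have \emph{gain} $\Gamma$. Direct
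transmission has gain~$1$.

\subsection{Gaussian superposition codes}
A \emph{Gaussian superposition code} of length $n$ carries independent uniform
messages $W'$ and $W''$ of rates $R'$ and $R''$. It has the following parts.
\begin{enumerate}
\item A random variable $Q$, known to all three terminals.
\item A random codebook $\{X_1(w',w'')\}$, known to the source and the
destination. Given $Q=q$, the codeword $X_1(w',w'')$ has a Gaussian law
$\cN(\mu(q,w'),K(q,w'))$ on $\mathbb R^n$. The functions $\mu$ and $K$ are
arbitrary, and $K$ may be singular. Together, $Q$ and the codebook are
independent of the messages and the noises.
\item Arbitrary measurable relay functions $X_{2i}=f_i(Q,Y_2^{i-1})$.
\item A relay estimate of $W'$ from $(Q,Y_2^n)$, and a destination estimate of
$(W',W'')$ from $Q$, the codebook and $Y_3^n$.
\end{enumerate}
The powers satisfy $\E\|X_1\|^2\le nP$ and $\E\|X_2\|^2\le ntP$. Let $R_G(P)$
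be the supremum of $R'+R''$ over sequences of such codes for which both error
probabilities tend to zero. As usual, randomization and averaged power
constraints do not increase capacity, so $R_G(P)$ is a lower bound on it.

The class contains DF with any codebook (take $K=0$), and CF and linear relaying
with Gaussian codebooks (take $R'=0$). It also contains SF whenever the source
input is Gaussian given the decoded layer, whatever the quantizer.

\subsection{Known achievable rates}
The SF rate \cite[Theorem 7]{coga79} is the supremum of
\begin{multline}\label{eq.SF}
\min\{I(X_1;Y_3,\hat Y_2|X_2,U)+I(U;Y_2|X_2,V),\\
I(X_1,X_2;Y_3)-I(\hat Y_2;Y_2|U,X_1,X_2,Y_3)\}
\end{multline}
over $p(v)p(u|v)p(x_1|u)p(x_2|v)p(\hat y_2|x_2,y_2,u)$, subject to
$I(X_2;Y_3|V)\ge I(\hat Y_2;Y_2|X_2,Y_3,U)$. For scalar jointly Gaussian
variables one may take $\hat Y_2$ to be $Y_2$ plus independent Gaussian noise
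of variance $\Delta\in(0,\infty]$ \cite{rawa10}.

The gain of DF is
\begin{equation}\label{eq.DF}
\Gamma_{DF}=\max_{0\le\rho<1}\min\{s(1-\rho^2),M(\rho)\}.
\end{equation}
The CC formula is the supremum over $\rho$ and $\Delta$ of
\[
\min\Big\{C\Big(P(1-\rho^2)\Big(1+\frac s{1+\Delta}\Big)\Big),\
C(PM(\rho))-C(1/\Delta)\Big\}.
\]
Choosing $\Delta$ to equalize the two terms at high SNR gives the gain
\begin{equation}\label{eq.CC}
\Gamma_{CC}=\max_{0\le\rho<1}\ (1+s)
\Big(\frac1{1-\rho^2}+\frac s{M(\rho)}\Big)^{-1}.
\end{equation}
Ordinary CF is the case $\rho=0$, with gain $1+st/(1+s+t)$.

\section{Decode and Forward over Linear Relaying}\label{sec.scheme}
In the following scheme the relay decodes one layer and subtracts it, as in SF.
It then passes the remainder through a linear filter. For a strictly lower
triangular $m\times m$ matrix $L$, define
\begin{equation}\label{eq.JL}
J_L=(I+aL)^T(I+LL^T)^{-1}(I+aL).
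\end{equation}

\begin{theorem}\label{th.scheme}
Let $L$ be strictly lower triangular and $K\succeq0$, both $m\times m$. Let
$0\le\rho<1$, and let $P'>0$ satisfy
\[
P'+\tfrac1m\tr K<P,\qquad tP'+\tfrac1m\tr\big(L(I+sK)L^T\big)<tP .
\]
Let $\sigma_j^2$ be the variance of the $j$th entry of an $\cN(0,I+sK)$ vector
given the preceding entries, and let $\Sigma=(I+aL)K(I+aL)^T+I+LL^T$. Then
\begin{multline}\label{eq.rate}
2mR_G(P)\ge\log\det(I+KJ_L)\\
+\min\Big\{\sum_{j=1}^m\log\Big(1+\frac{s(1-\rho^2)P'}{\sigma_j^2}\Big),\
\log\det\big(I+M(\rho)P'\Sigma^{-1}\big)\Big\}.
\end{multline}
\end{theorem}

\begin{IEEEproof}
\paragraph{Codebook generation}
There are $B+1$ frames, each made of $m$ blocks of $N$ symbols. We write a
frame as an $m\times N$ matrix whose rows are sent in order. Frame $k\le B$
carries a part $w_k=(w_{k1},\dots,w_{km})$ of $W'$, where $w_{kj}$ has $Nr_j$
nats, and a part $w''_k$ of $W''$ with $Nr''$ nats. The values $w_0$,
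$w_{B+1}$ and $w''_{B+1}$ are fixed.

For each frame, generate independently matrices $v(w_{k-1})$ and rows
$u_j(w_{kj}|w_{k-1})$ with i.i.d.\ $\cN(0,1)$ entries. Stack the rows into a
matrix $u(w_k|w_{k-1})$. These codebooks form $Q$. Also generate, independently
for each frame, matrices $x_0(w''_k)$ with i.i.d.\ $\cN(0,K)$ columns.

\paragraph{Encoding}
In frame $k$ the source and the relay send
\begin{align*}
X_1&=\sqrt{P'}\big(\rho\,v(w_{k-1})+\sqrt{1-\rho^2}\,u(w_k|w_{k-1})\big)
+x_0(w''_k),\\
X_2&=\sqrt{tP'}\,v(w_{k-1})+LS,\qquad S=a\,x_0(w''_k)+Z_1 .
\end{align*}
The relay obtains row $j$ of $S$ at the end of block $j$, by decoding $w_{kj}$
and subtracting the contributions of $v$ and $u_j$. Row $j$ of $LS$ uses only
earlier rows of $S$, so the relay is strictly causal. It falls silent if it
would otherwise exceed its energy budget. It never uses the codebook $x_0$, so
this is a Gaussian superposition code.

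It suffices to bound the probability of a decoding error or an energy overrun
in the system where the relay uses the true messages. The actual system agrees
with that one until the first such event. An overrun has vanishing probability
as $N\to\infty$, by the law of large numbers.

\paragraph{Decoding at the relay}
In block $j$ the relay subtracts the known $v$ term and the linear prediction
of row $j$ of $S$ from the earlier rows. This leaves
$a\sqrt{(1-\rho^2)P'}\,u_j$ in independent white Gaussian noise of variance
$\sigma_j^2$. Decoding is reliable if $r_j<C(s(1-\rho^2)P'/\sigma_j^2)$.

\paragraph{Decoding at the destination}
In frame $k$,
\[
Y_3=\sqrt{P'}\big[(\rho+\sqrt t)v(w_{k-1})+\sqrt{1-\rho^2}\,u(w_k|w_{k-1})\big]
+(I+aL)x_0+LZ_1+Z_2 .
\]
The destination decodes backward. Given $w_k$, the brackets for different
values of $w_{k-1}$ are independent, with i.i.d.\ $\cN(0,M(\rho))$ entries. The
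remaining terms form an independent noise with i.i.d.\ $\cN(0,\Sigma)$ columns.
Hence $w_{k-1}$ is decoded reliably if
$\sum_jr_j<\frac12\log\det(I+M(\rho)P'\Sigma^{-1})$. After the bracket is
removed, $w''_k$ is decoded reliably if $r''<\frac12\log\det(I+KJ_L)$.

\paragraph{Rate analysis}
The rate is $\frac B{(B+1)m}(r''+\sum_jr_j)$. Letting $N\to\infty$ and then
$B\to\infty$ gives \eqref{eq.rate}.
\end{IEEEproof}

Now fix $L$, $K$ and $\rho$, and let $P\to\infty$ with $P-P'$ constant. We have
$\prod_j\sigma_j^2=\det(I+sK)$ and $\det\Sigma=\det(I+LL^T)\det(I+KJ_L)$. So
$\liminf\,(2R_G(P)-\log P)$ is at least
\[
\min\Big\{\log(s(1-\rho^2))+\frac1m\log\frac{\det(I+KJ_L)}{\det(I+sK)},\
\log M(\rho)-\frac1m\log\det(I+LL^T)\Big\}.
\]
Let $\beta_1,\dots,\beta_m$ be the eigenvalues of $J_L$. Take $K$ to be $\eta$
times the projection onto the eigenvectors with $\beta_j>s$, and let
$\eta\to\infty$. This gives
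\begin{multline}\label{eq.lower}
\liminf_{P\to\infty}\,(2R_G(P)-\log P)\ge
\min\Big\{\log(1-\rho^2)+\frac1m\sum_j\log\max(\beta_j,s),\\
\log M(\rho)-\frac1m\log\det(I+LL^T)\Big\}.
\end{multline}
The next section optimizes this bound and shows that nonlinear relays cannot
improve on it within our class.

\section{Achievable Rate of Gaussian Superposition Codes}\label{sec.main}

\subsection{Fisher information at the destination}
We first extend $J_L$ to nonlinear relays. Fix relay functions
$X_{2i}=f_i(Y_2^{i-1})$, $1\le i\le n$, and an input $X_1\in\mathbb R^n$
independent of the noises, with $\E\|X_2\|^2<\infty$. Define
\begin{equation}\label{eq.JD}
\zeta=aZ_1+Z_2,\quad \hat\zeta=\E[\zeta|X_1,Y_3],\quad
J=\E[\hat\zeta\hat\zeta^T],\quad D=h(Y_3|X_1)-h(Z_2).
\end{equation}
The vector $\hat\zeta$ is the score of the channel from $X_1$ to $Y_3$ (see the
proof of Lemma~\ref{lem.gauss}), so $J$ is its average Fisher information
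matrix. The number $D\in[0,\infty)$ measures the noise that the relay forwards.
Since $\zeta$ has covariance $(1+s)I$, we have $0\preceq J\preceq(1+s)I$.

\begin{lemma}\label{lem.det}
For any such input and relay functions,
\[
\det J\ge e^{-2D},\qquad \det\big((1+s)I-J\big)\ge s^ne^{-2D}.
\]
\end{lemma}
\begin{IEEEproof}
The proof is in the appendix.
\end{IEEEproof}

For $0<\beta<1+s$, define the convex functions
\[
c_1(\beta)=\log\frac1\beta,\qquad c_2(\beta)=\log\frac s{1+s-\beta},\qquad
c(\beta)=\frac{c_1(\beta)+s\,c_2(\beta)}{1+s}.
\]
Lemma~\ref{lem.det} says that the eigenvalues $\beta_j$ of $J$ lie in $(0,1+s)$
and satisfy $\sum_jc_1(\beta_j)\le2D$ and $\sum_jc_2(\beta_j)\le2D$. The
function $c(\beta)$ is the relative entropy between Bernoulli laws with
parameters $1/(1+s)$ and $\beta/(1+s)$. It is therefore nonnegative and
vanishes only at $\beta=1$.

\subsection{Main result}
For $0\le\rho<1$ and a random variable $\beta$ with values in $(0,1+s)$, put
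\begin{align*}
\delta(\beta)&=\max\{\E c_1(\beta),\E c_2(\beta)\}\ge\E c(\beta)\ge0,\\
T_1&=\log(1-\rho^2)+\E\log\max(\beta,s),\\
T_2&=\log M(\rho)-\delta(\beta).
\end{align*}
Define $\Gamma=\Gamma(s,t)$ by
\begin{equation}\label{eq.Gamma}
\log\Gamma=\sup_{\rho,\beta}\ \min\{T_1,T_2\}.
\end{equation}
By Jensen's inequality, replacing $\beta$ by its conditional mean on each of
the events $\{\beta>s\}$ and $\{\beta\le s\}$ decreases neither term. So
two-valued $\beta$ suffice, and \eqref{eq.Gamma} has four real parameters.

The proof of the following theorem uses Lemmas~\ref{lem.gauss} and
\ref{lem.gmd}, which are in the appendix.

\begin{theorem}\label{th.main}
For all $s,t,P>0$, the best rate of Gaussian superposition codes satisfies
\begin{equation}\label{eq.upper}
R_G(P)\le\tfrac12\log\big(\Gamma P+1+1/s\big).
\end{equation}
For fixed $s$ and $t$,
\begin{equation}\label{eq.limit}
R_G(P)=\tfrac12\log(\Gamma P)+o(1)\qquad\text{as }P\to\infty,
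\end{equation}
and the scheme of Theorem~\ref{th.scheme} approaches this rate.
\end{theorem}

\begin{IEEEproof}
We start with \eqref{eq.upper}. Consider a reliable sequence of codes with
$R=R'+R''$, and let $U=(Q,W')$. Given $(Q,X_1)$, the channel outputs are
independent of the messages and the codebook. Fano's inequality therefore gives
\begin{align}
nR'&\le I(W';Y_2|Q)+o(n)=I(X_1;Y_2|Q)-I(X_1;Y_2|U)+o(n),\label{eq.f1}\\
nR''&\le I(X_1;Y_3|U)+o(n),\label{eq.f2}\\
nR&\le I(X_1;Y_3|Q)+o(n)=h(Y_3|Q)-h(Y_3|X_1,U)+o(n).\label{eq.f3}
\end{align}

Given $U=u$, the input $X_1$ is Gaussian and the relay functions are fixed. Let
$J_u$ and $D_u$ be the quantities in \eqref{eq.JD}. Let $\beta$ be a uniformly
chosen eigenvalue of $J_U$. Lemmas~\ref{lem.det} and \ref{lem.gauss}, averaged
over $U$, give
\begin{equation}\label{eq.avg}
\E D_U\ge\frac n2\delta(\beta),\qquad
I(X_1;Y_3|U)-I(X_1;Y_2|U)\le\frac n2\E\log^+\frac\beta s .
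\end{equation}

Let $\rho=(nP\sqrt t)^{-1}\sum_i\E[X_{1i}X_{2i}]$, so that $|\rho|\le1$. The
average over $i$ of $\E(X_{1i}-\rho X_{2i}/\sqrt t)^2$ is at most
$P(1-\rho^2)$. Since $X_{2i}$ is a function of $(Q,Y_2^{i-1})$,
\begin{equation}\label{eq.m1}
I(X_1;Y_2|Q)\le\sum_i\big[h(Y_{2i}-a\rho X_{2i}/\sqrt t)-h(Z_{1i})\big]
\le nC(sP(1-\rho^2)).
\end{equation}
The average of $\E(X_{1i}+X_{2i})^2$ is at most $PM(\rho)$, so
\begin{equation}\label{eq.m2}
h(Y_3|Q)-h(Z_2)\le nC(PM(\rho)).
\end{equation}
Both bounds remain true with $|\rho|$ in place of $\rho$, so assume $\rho\ge0$.
Add \eqref{eq.f1} and \eqref{eq.f2}, and use \eqref{eq.f3} separately. By
\eqref{eq.avg}--\eqref{eq.m2}, $R-o(1)$ is at most
\begin{equation}\label{eq.two}
\min\Big\{C(sP(1-\rho^2))+\tfrac12\E\log^+\frac\beta s,\
C(PM(\rho))-\tfrac12\delta(\beta)\Big\}.
\end{equation}
Since $\beta<1+s$, the first term is at most $\frac12\log(Pe^{T_1}+1+1/s)$,
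where $e^{T_1}=0$ if $\rho=1$. Since $\delta(\beta)\ge0$, the second is at most
$\frac12\log(Pe^{T_2}+1)$. This proves \eqref{eq.upper}.

For \eqref{eq.limit}, fix $\rho$ and a two-valued $\beta$. For each $m$, choose
$\beta_1,\dots,\beta_{m-1}$ among its two values, with frequencies that
converge to their probabilities. The function $c_1-c_2$ maps $(0,1+s)$ onto
$\mathbb R$. Hence we can choose $\beta_m$ so that
\[
\sum_{j=1}^mc_1(\beta_j)=\sum_{j=1}^mc_2(\beta_j).
\]
At least one of $c_1(\beta_m)$ and $c_2(\beta_m)$ is nonpositive, so this common
sum is at most $m\delta(\beta)+o(m)$. Lemma~\ref{lem.gmd} gives an $L$ for which
$J_L$ has eigenvalues $\beta_j$ and $\log\det(I+LL^T)$ equals the common sum.
Also $\frac1m\sum_j\log\max(\beta_j,s)\to\E\log\max(\beta,s)$, because the term
with $j=m$ is bounded. Letting $m\to\infty$ in \eqref{eq.lower} gives
$\liminf\,(2R_G(P)-\log P)\ge\min\{T_1,T_2\}$. Taking the supremum completes
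the proof.
\end{IEEEproof}

\subsection{Comparison with decoding and compression}
Let $\Gamma_{TS}$ be defined as in \eqref{eq.Gamma}, with the restriction
$\beta\ge1$. Then $\delta(\beta)=\E c_2(\beta)$. A quantizer of variance
$\Delta$ corresponds to
\[
\beta=1+\frac s{1+\Delta},\qquad c_2(\beta)=\log(1+1/\Delta).
\]
Comparing with \eqref{eq.DF} and \eqref{eq.CC}, we see that the supremum over
\emph{constant} $\beta\ge1$ gives $\max(\Gamma_{DF},\Gamma_{CC})$. Thus
\[
\max(\Gamma_{DF},\Gamma_{CC})\le\Gamma_{TS}\le\Gamma .
\]

The middle quantity bounds Gaussian SF with time sharing and power control. To
see this, condition every term of \eqref{eq.SF} on a variable $Q$, given which
all variables are jointly Gaussian. Both $\Delta$ and the conditional variance
$\sigma^2$ of $X_1$ given $U$ may depend on $Q$. We have
\[
I(U;Y_2|X_2,V,Q)\le I(X_1;Y_2|X_2,Q)-I(X_1;Y_2|X_2,U,Q).
\]
So the first term of \eqref{eq.SF} is at most
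\[
I(X_1;Y_2|X_2,Q)+\tfrac12\E\log\frac{1+\sigma^2\beta}{1+\sigma^2s}
\le I(X_1;Y_2|X_2,Q)+\tfrac12\E\log^+\frac\beta s .
\]
The second term equals $I(X_1,X_2;Y_3|Q)-\frac12\E c_2(\beta)$. The arguments
for \eqref{eq.m1} and \eqref{eq.m2} now give \eqref{eq.two} with $\beta\ge1$.
Hence the rate of time-shared Gaussian SF is at most
\begin{equation}\label{eq.TS}
\tfrac12\log(\Gamma_{TS}P+1+1/s).
\end{equation}
As in \cite{rawa10}, the constraint that accompanies \eqref{eq.SF} was not
used. So \eqref{eq.TS} also holds if that constraint is relaxed or removed.

Let $\rho_C$ be the maximizer in \eqref{eq.CC}. By strict convexity, it is the
unique root in $(0,1)$ of
\begin{equation}\label{eq.rhoC}
\rho\,M(\rho)^2=s\sqrt t\,(1-\rho^2)^2 .
\end{equation}
Let $\rho_D$ be the maximizer in \eqref{eq.DF}. It is $0$ if $s\le1+t$, and
otherwise solves $s(1-\rho^2)=M(\rho)$. Put
\[
\lambda=\frac{s(1-\rho_C^2)}{M(\rho_C)},\qquad
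\lambda_D=\frac{s\rho_D}{\sqrt t},\qquad
\kappa(s)=\sup_{s<\beta<1+s}\frac{\log(\beta/s)}{c(\beta)}\quad(s>1).
\]
For $s>1$ we have $0<\kappa(s)<\infty$, because $c(\beta)\ge c(s)>0$ on this
interval.

\begin{theorem}\label{th.dich}
Let $s,t>0$.
\begin{enumerate}
\item[(a)] $\Gamma=\Gamma_{CC}$ if and only if
$(1+\lambda)^{1+\lambda}\lambda^{-\lambda}\le1+1/s$. This holds for every $t$
if and only if $s\le s_0$, where $s_0\approx0.5628$ solves
$(1+s)^ss^{1-s}=1$.
\item[(b)] $\Gamma=\Gamma_{DF}$ if and only if $s>1$ and
$\lambda_D\ge\kappa(s)$.
\item[(c)] If neither condition holds, then $\Gamma>\Gamma_{TS}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Let $\beta_C=(1+s)/(1+\lambda)$. Since $\lambda<s$, we have $\beta_C>1$.
Direct substitution gives
\begin{equation}\label{eq.eq}
\log(1-\rho_C^2)+\log\beta_C=\log M(\rho_C)-c_2(\beta_C)=\log\Gamma_{CC}.
\end{equation}
The concave function $\log\beta-\lambda c_2(\beta)$ has its maximum $\phi_1$ at
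$\beta_C$. The function $\log s-\lambda c_2(\beta)$ approaches its supremum
$\phi_0$ as $\beta\to0$. We compute
\[
\phi_1-\phi_0=\log(1+1/s)-(1+\lambda)\log(1+\lambda)+\lambda\log\lambda .
\]
So the condition in (a) is $\phi_1\ge\phi_0$. If it holds, then for all $\rho$
and $\beta$,
\[
T_1+\lambda T_2\le\log(1-\rho^2)+\lambda\log M(\rho)+\phi_1 .
\]
The right side is concave in $\rho$, and by \eqref{eq.rhoC} it is stationary at
$\rho_C$. By \eqref{eq.eq} its maximum is $(1+\lambda)\log\Gamma_{CC}$. Hence
$\Gamma=\Gamma_{CC}$.

If $\phi_1<\phi_0$, choose $\beta_0$ with $\log s-\lambda c_2(\beta_0)>\phi_1$.
Take $\rho=\rho_C$. Let $\beta=\beta_0$ with probability $p$, and
$\beta=\beta_C+\theta p$ otherwise. For small $p$ we have
$\delta(\beta)=\E c_2(\beta)$, because $c_1(\beta_C)<0<c_2(\beta_C)$. Also
\[
T_1\ge\tilde T_1:=\log(1-\rho_C^2)+p\log s+(1-p)\log(\beta_C+\theta p).
\]
At $p=0$ both $\tilde T_1$ and $T_2$ equal $\log\Gamma_{CC}$, and their
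derivatives in $p$ are
\[
\log\frac s{\beta_C}+\frac\theta{\beta_C},\qquad
c_2(\beta_C)-c_2(\beta_0)-\frac\theta{\lambda\beta_C}.
\]
The first plus $\lambda$ times the second is positive for every $\theta$.
Choose $\theta$ to make the two equal. Then both are positive, so
$\Gamma>\Gamma_{CC}$.

Finally, $(1+\lambda)^{1+\lambda}\lambda^{-\lambda}$ is increasing in $\lambda$.
We have $\lambda<s$, and $\lambda\to s$ as $t\to0$ by \eqref{eq.rhoC}. So the
condition holds for all $t$ exactly when $(1+s)^{1+s}s^{-s}\le1+1/s$, that is,
when $s\le s_0$.

(b) If $s\le1$, then $\Gamma_{DF}\le1<\Gamma_{CC}$. So let $s>1$. If
$\lambda_D\ge\kappa(s)$, then $\rho_D>0$ and
$\E\log^+(\beta/s)\le\kappa(s)\E c(\beta)\le\lambda_D\delta(\beta)$. Hence
\[
T_1+\lambda_DT_2\le\log(s(1-\rho^2))+\lambda_D\log M(\rho).
\]
The right side is concave in $\rho$ and stationary at $\rho_D$, where it equals
$(1+\lambda_D)\log\Gamma_{DF}$. Thus $\Gamma=\Gamma_{DF}$.

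If $\lambda_D<\kappa(s)$, choose $\beta_1>s$ with
$\log(\beta_1/s)>\lambda_Dc(\beta_1)$. Choose $\theta$ so that
$c_1(\beta_1)-\theta=c_2(\beta_1)+\theta/s$; the common value is $c(\beta_1)$.
Let $\beta=\beta_1$ with probability $p$, and $\beta=1+\theta p$ otherwise.
Then $\delta(\beta)=p\,c(\beta_1)+O(p^2)$. Take $\rho=\rho_D+\omega p$. At
$p=0$ both $T_1$ and $T_2$ are at least $\log\Gamma_{DF}$, and their
derivatives in $p$ are
\[
\log\frac{\beta_1}s-\frac{2\omega\rho_D}{1-\rho_D^2},\qquad
\frac{2\omega\sqrt t}{M(\rho_D)}-c(\beta_1).
\]
At the positive $\omega$ where the second vanishes, the first equals
$\log(\beta_1/s)-\lambda_Dc(\beta_1)>0$. This is so whether or not $\rho_D=0$.
A slightly larger $\omega$ makes both positive, so $\Gamma>\Gamma_{DF}$.

(c) By (a) and (b), $\Gamma>\max(\Gamma_{DF},\Gamma_{CC})$. We may therefore
assume that $\Gamma_{TS}$ also exceeds this maximum. Then $s>1$, since for
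$s\le1$ Jensen's inequality reduces $\Gamma_{TS}$ to constant $\beta$.

The reduction to two values preserves $\beta\ge1$. So $\Gamma_{TS}$ is a
supremum over $\beta$ equal to $\beta_1\in[s,1+s]$ with probability $p$ and to
$\beta_0\in[1,s]$ otherwise. Allow $\rho\in[0,1]$, with the conventions
$\log0=-\infty$, $c_2(1+s)=\infty$ and $0\cdot\infty=0$. The objective is upper
semicontinuous on a compact set, so it has a maximizer. At a maximizer,
$\rho<1$, $0<p<1$ and $s<\beta_1<1+s$, since otherwise the value is at most
$\log\max(\Gamma_{DF},\Gamma_{CC})$. In particular
$\E c_1(\beta)<0<\E c_2(\beta)$.

Now decrease $\beta_0$ slightly, which \eqref{eq.Gamma} allows even if
$\beta_0=1$. This leaves $T_1$ unchanged and strictly increases $T_2$. A
sufficiently small increase of $\beta_1$ then leaves both terms strictly above
their original values. Hence $\Gamma>\Gamma_{TS}$.
\end{IEEEproof}

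\subsection{Discussion}
The alternative found in \cite{rawa10} survives in each eigenvector of $J$
separately. If the eigenvalue exceeds $s$, the destination sees that direction
better than the relay does, and the undecoded layer is placed there. Otherwise
the relay decodes everything sent in that direction.

A quantizer only adds to what the destination sees, so it gives $\beta\ge1$.
A filter can also cancel part of the source signal and give $\beta<1$. In a
direction that the relay decodes, this does not affect $T_1$. It does lower
$\E c_2(\beta)$, which leaves room for larger eigenvalues in the other
directions. This is the source of the improvement in
Theorem~\ref{th.dich}(c). The first inequality of Lemma~\ref{lem.det} limits
how much a causal relay can cancel. The eigenvectors spread over several
channel uses, so a scalar Gaussian evaluation of \eqref{eq.SF} does not see
them.

The scheme also explains the CC formula. The undecoded layer and the filter
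output use a vanishing fraction of the power as $P\to\infty$. Almost all the
power goes to the decoded layer, on which the source and the relay are
correlated. So coherent transmission and the gain from the undecoded layer are
obtained together.

\section{Numerical Result}\label{sec.num}
Consider first the example of \cite{rawa10}, with the relay at distance $d$
from the source on a unit segment. Then $s=1/d^2$ and $t=1/(1-d)^2$. Evaluating
the conditions of Theorem~\ref{th.dich} numerically gives three cases:
\begin{enumerate}
\item For $d$ below about $0.47$, $\Gamma=\Gamma_{DF}$.
\item For $d$ between about $0.47$ and $0.72$, $\Gamma>\Gamma_{TS}$.
\item For $d$ above about $0.72$, $\Gamma=\Gamma_{CC}$.
\end{enumerate}

Next let $s=1$, so that the relay and the destination hear the source equally
well. Here $\Gamma_{DF}=1$ and $\Gamma_{TS}=\Gamma_{CC}$, and the condition in
Theorem~\ref{th.dich}(a) fails for $t$ below about $2.006$. Taking
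$\beta=1\pm\epsilon$ with equal probabilities gives
\begin{equation}\label{eq.ex}
\Gamma\ge\min\big\{(1-\rho^2)\sqrt{1+\epsilon},\
M(\rho)\sqrt{1-\epsilon^2}\big\}.
\end{equation}
This needs only $m=2$, with the single filter coefficient
$L_{21}=\epsilon/\sqrt{1-\epsilon^2}$. Table~\ref{tab.gain} lists some values.

\begin{table}[h]
\centering
\caption{High-SNR gains for $s=1$}
\label{tab.gain}
\begin{tabular}{c|ccccc}
$t$ & CF & $\Gamma_{TS}$ & Bound \eqref{eq.ex} & $(\epsilon,\rho)$ & Cut-set\\
\hline
0.01 & 1.005 & 1.010 & 1.035 & $(0.17,\,0.205)$ & 1.141\\
0.04 & 1.020 & 1.035 & 1.079 & $(0.27,\,0.204)$ & 1.280\\
0.25 & 1.111 & 1.155 & 1.201 & $(0.50,\,0.138)$ & 1.661
\end{tabular}
\end{table}

As $t\to0$, the choice $\epsilon=t^{1/3}$, $\rho=\frac12t^{1/6}$ gives
$\Gamma\ge1+\frac12t^{2/3}+O(t)$. Bounding the harmonic mean in \eqref{eq.CC} by
the arithmetic mean gives $\Gamma_{TS}\le1+t$. So the ratio
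$(\Gamma-1)/(\Gamma_{TS}-1)$ is unbounded.

\section{Conclusion}\label{sec.conc}
We determined the high-SNR rate of superposition codes whose undecoded layer is
Gaussian, with a codebook unknown to the relay, over all strictly causal relay
functions. Decoding one layer and linearly filtering the remainder is
asymptotically optimal in this class. The rate reduces to DF or to the CC
formula on two explicit sets of channel gains, and exceeds time-shared Gaussian
SF everywhere else. We have not determined $R_G(P)$ at finite SNR. We also do
not know whether a non-Gaussian undecoded layer, or a relay that uses the
codebook of that layer, can exceed the gain $\Gamma$.

\appendix
We use Stam's inequality \cite{stam59,dct91} in the following form. If a random
vector $G$ has finite second moment and a smooth positive density with finite
Fisher information matrix $\mathcal J$, then
\begin{equation}\label{eq.stam}
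h(G)\ge\tfrac12\log\det(2\pi e\,\mathcal J^{-1}).
\end{equation}
This is the usual trace form applied to $\mathcal J^{1/2}G$.

\subsection{Proof of Lemma~\ref{lem.det}}
\begin{IEEEproof}
Let $\cF_i$ be the $\sigma$-field generated by the whole vector $X_1$ and by
$Y_3^i$. Define
\[
\xi_i=\E[Z_{2i}|\cF_i],\qquad \nu_i=\E\xi_i^2,\qquad
D_i=h(Y_{3i}|X_1,Y_3^{i-1})-h(Z_{2i}).
\]
Then $\sum_iD_i=D$. The noise $Z_{2i}$ is independent of $(\cF_{i-1},X_{2i})$.
So the density of $Y_{3i}$ given $\cF_{i-1}$ is a Gaussian convolution, and its
logarithmic derivative at $Y_{3i}$ is $-\xi_i$. Applying \eqref{eq.stam}
conditionally, and then Jensen's inequality, gives $\nu_i\ge e^{-2D_i}$.

Since $\E[\xi_i|\cF_{i-1}]=0$, the $\xi_i$ are orthogonal. By strict causality,
$Z_{1i}$ is independent of $\cF_i$, and so is $\zeta_j$ for $j>i$. Hence
\[
\E[\zeta_i\xi_i]=\nu_i,\qquad \E[\zeta_j\xi_i]=0\quad(j>i).
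\]
Thus $F=\E[\zeta\xi^T]=\E[\hat\zeta\xi^T]$ is triangular with diagonal entries
$\nu_i$. Projecting $\hat\zeta$ on the linear span of the $\xi_i$ gives
$J\succeq F\,\mathrm{diag}(\nu_i)^{-1}F^T$. Therefore
$\det J\ge\prod_i\nu_i\ge e^{-2D}$.

For the second inequality, write $Y_{3i}=X_{1i}+X_{2i}+\zeta_i-aZ_{1i}$. Both
$X_{2i}$ and $Y_3^{i-1}$ are functions of $(X_1,\zeta,Z_1^{i-1})$. Hence
\[
h(Y_3|X_1,\zeta)\ge\sum_ih(Y_{3i}|X_1,\zeta,Z_1^{i-1})
=\sum_ih(aZ_{1i}|\zeta_i)=\frac n2\log\frac{2\pi e\,s}{1+s}.
\]
It follows that
\[
h(\zeta|X_1,Y_3)=h(\zeta)+h(Y_3|X_1,\zeta)-h(Y_3|X_1)
\ge\frac n2\log(2\pi e\,s)-D.
\]
On the other hand, $\zeta-\hat\zeta$ has covariance $(1+s)I-J$, so
\[
h(\zeta|X_1,Y_3)\le\tfrac12\log\det\big(2\pi e((1+s)I-J)\big).
\]
The last two bounds give the claim.
\end{IEEEproof}

\subsection{Two lemmas used for Theorem~\ref{th.main}}
Lemma~\ref{lem.gauss} is used in the converse. Its first step is Efroimovich's
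inequality \cite{efro79,alpc19}, which we derive for this channel.
Lemma~\ref{lem.gmd} shows that linear relays attain equality in both parts of
Lemma~\ref{lem.det}, with any spectrum for which that is possible.

\begin{lemma}\label{lem.gauss}
In the setting of \eqref{eq.JD}, let $X_1$ be Gaussian, and let $\beta_j$ be the
eigenvalues of $J$. Then
\[
I(X_1;Y_3)-I(X_1;Y_2)\le\frac12\sum_j\log^+\frac{\beta_j}s .
\]
\end{lemma}
\begin{IEEEproof}
The case of constant $X_1$ is trivial. Otherwise write $X_1=\mu+AG$, where $G$
is standard Gaussian and $A$ has full column rank. Let $K=AA^T$. With $\varphi$
the standard Gaussian density on $\mathbb R^n$,
\[
p(y_3|x)=\int\varphi(y_2-ax)\,\varphi(y_3-x-f(y_2))\,dy_2 .
\]
This is positive and smooth in $x$. Differentiating under the integral gives
\[
\nabla_x\log p(y_3|x)=\E[aZ_1+Z_2|X_1=x,Y_3=y_3].
\]
So the score of the density of $G$ given $Y_3$ is $-G+A^T\hat\zeta$. Since
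$\E[\hat\zeta|G]=0$, its second moment matrix is $I+A^TJA$. Apply
\eqref{eq.stam} given $Y_3$, and use the concavity of $\log\det$. We obtain
\[
I(X_1;Y_3)\le\tfrac12\log\det(I+A^TJA)=\tfrac12\log\det(I+KJ).
\]
Let $J_+$ have the eigenvectors of $J$ and the eigenvalues $\max(\beta_j,s)$.
Then $J\preceq J_+$ and $J_+^{-1}\preceq s^{-1}I$, so
\[
\det(I+KJ)\le\det J_+\,\det(J_+^{-1}+K)\le\det(J_+/s)\,\det(I+sK).
\]
The lemma follows because $I(X_1;Y_2)=\frac12\log\det(I+sK)$.
\end{IEEEproof}

\begin{lemma}\label{lem.gmd}
Let $\beta_1,\dots,\beta_m\in(0,1+s)$ satisfy
$\sum_jc_1(\beta_j)=\sum_jc_2(\beta_j)$. Then there is a real strictly lower
triangular $L$ such that $J_L$ has eigenvalues $\beta_j$ and
$\log\det(I+LL^T)=\sum_jc_1(\beta_j)$.
\end{lemma}
\begin{IEEEproof}
Let $y_j=\beta_j/(1+s-\beta_j)$. The hypothesis says that the numbers
$\sqrt{y_j}$ have geometric mean $1/a$. By the geometric mean decomposition
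\cite{jhl05}, any $m$ positive numbers are the singular values of a real
triangular matrix whose diagonal entries all equal their geometric mean. So
there is a lower triangular $H$ with singular values $\sqrt{y_j}$ and diagonal
entries $1/a$. Put
\[
L=(H+aI)^{-1}(aH-I).
\]
This matrix is strictly lower triangular. Expanding gives
\begin{align*}
I+aL&=(1+s)(H+aI)^{-1}H,\\
I+LL^T&=(1+s)(H+aI)^{-1}(I+HH^T)(H+aI)^{-T}.
\end{align*}
By \eqref{eq.JL}, $J_L=(1+s)H^T(I+HH^T)^{-1}H$. Its eigenvalues are
$(1+s)y_j/(1+y_j)=\beta_j$. Finally $\det(I+aL)=1$, so
$\det(I+LL^T)=1/\det J_L=\prod_j\beta_j^{-1}$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{vand71}
E.~C. van der Meulen, ``Three-terminal communication channels,''
\emph{Adv. Appl. Probab.}, vol.~3, pp. 120--154, 1971.

\bibitem{coga79}
T.~Cover and A.~El Gamal, ``Capacity theorems for the relay channel,''
\emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp. 572--584, 1979.

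\bibitem{rawa10}
N.~Ramalingam and Z.~Wang, ``On the rate achievable for Gaussian relay channels
using superposition forwarding,'' arXiv:1010.3071, 2010.

\bibitem{lgy13}
K.~Luo, R.~H. Gohary, and H.~Yanikomeroglu, ``Analysis of the generalized DF-CF
for Gaussian relay channels: Decode or compress?'' \emph{IEEE Trans. Commun.},
vol.~61, no.~5, 2013.

\bibitem{cmg07}
H.-F. Chong, M.~Motani, and H.~K. Garg, ``Generalized backward decoding
strategies for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~53,
no.~1, 2007.

\bibitem{elmz06}
A.~El Gamal, M.~Mohseni, and S.~Zahedi, ``Bounds on capacity and minimum
energy-per-bit for AWGN relay channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~52, no.~4, pp. 1545--1561, 2006.

\bibitem{suki11}
Y.~Sung and C.~Kim, ``The capacity for the linear time-invariant Gaussian relay
channel,'' arXiv:1109.5426, 2011.

\bibitem{kel24}
O.~Kosut, M.~Effros, and M.~Langberg, ``Nobody expects a differential equation:
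Minimum energy-per-bit for the Gaussian relay channel with rank-1 linear
relaying,'' arXiv:2401.15495, 2024.

\bibitem{egn22}
A.~El Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset upper bound on the
capacity of the relay channel and applications,'' \emph{IEEE Trans. Inf.
Theory}, vol.~68, no.~8, 2022.

\bibitem{sssk08}
A.~Sanderovich, S.~Shamai, Y.~Steinberg, and G.~Kramer, ``Communication via
decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7,
2008.

\bibitem{ses11}
O.~Simeone, E.~Erkip, and S.~Shamai, ``On codebook information for interference
relay channels with out-of-band relaying,'' \emph{IEEE Trans. Inf. Theory},
vol.~57, no.~5, 2011.

\bibitem{efro79}
S.~Y. Efroimovich, ``Information contained in a sequence of observations'' (in
Russian), \emph{Probl. Peredachi Inf.}, vol.~15, no.~3, pp. 24--39, 1979.

\bibitem{alpc19}
E.~Aras, K.-Y. Lee, A.~Pananjady, and T.~A. Courtade, ``A family of Bayesian
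Cram\'er-Rao bounds, and consequences for log-concave priors,''
arXiv:1902.08582, 2019.

\bibitem{jhl05}
Y.~Jiang, W.~W. Hager, and J.~Li, ``The geometric mean decomposition,''
\emph{Linear Algebra Appl.}, vol.~396, pp. 373--384, 2005.

\bibitem{kkew16}
A.~Khina, Y.~Kochman, U.~Erez, and G.~W. Wornell, ``Decode-and-forward relaying
via standard AWGN coding and decoding,'' \emph{IEEE Trans. Inf. Theory},
vol.~62, no.~6, 2016.

\bibitem{guva05}
T.~Guess and M.~K. Varanasi, ``An information-theoretic framework for deriving
canonical decision-feedback receivers in Gaussian channels,'' \emph{IEEE Trans.
Inf. Theory}, vol.~51, no.~1, 2005.

\bibitem{stam59}
A.~J. Stam, ``Some inequalities satisfied by the quantities of information of
Fisher and Shannon,'' \emph{Inf. Control}, vol.~2, pp. 101--112, 1959.

\bibitem{dct91}
A.~Dembo, T.~M. Cover, and J.~A. Thomas, ``Information theoretic
inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~6,
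pp. 1501--1518, 1991.
\end{thebibliography}
\end{document}
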